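# A Query-Complexity Barrier to Generalization in Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training replaces the inner maximization over perturbations by an inexpensive attack. Recent stability bounds suggest that such attacks, including the simultaneous updates of free adversarial training, may generalize better than exact maximization. We prove that in the worst case the order is reversed, and that no redesign of the attack can repair this.

Consider any attack that makes subexponentially many queries in the input dimension and moves in the right direction on linear classifiers. It may be randomized, keep unlimited memory, and run simultaneously with the weight updates. We construct a smooth loss, convex in the weights, on which training with this attack drives the robust training risk to its minimum while the robust test risk stays a constant above its own. On the same loss, with the same step sizes, exact maximization has excess risk $O(n^{-1/2})$.

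We also determine how quickly this happens, in terms of a strength parameter $\kappa$ of the attack. Below one absolute constant, an efficient attack can be as stable as standard SGD. Above another, and up to $\kappa=\log n$, the longest training horizon over which an efficient attack can avoid overfitting is $\Theta(\log n/\kappa)$. The lower bounds concern the actual generalization gap and hold for both $\mathcal L_2$ and $\mathcal L_\infty$ perturbations.

## 1 Introduction

Adversarial training (AT) fits a model to perturbed versions of its training examples (Madry et al., 2018). It often reaches a small robust training loss together with a much larger robust test loss, a behavior known as robust overfitting (Rice et al., 2020). Since the worst perturbation is hard to compute, every implementation chooses an attack. Common choices are projected gradient ascent (PGD), the single step of fast AT (Wong et al., 2020), and the simultaneous updates of free AT (Shafahi et al., 2019).

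Cheng, Fu and Farnia (2024) asked how this choice affects generalization. They proved stability bounds for free and fast AT that decay faster in the sample size than their bound for vanilla AT, which maximizes exactly. Their bounds assume that the input gradient has norm at least $1/\psi$. The exponents deteriorate with the product $\varepsilon\psi\beta$, where $\varepsilon$ is the attack radius and $\beta$ is the smoothness of the loss. As they point out, a comparison of upper bounds leaves the actual gaps undetermined. It also leaves open whether a better attack could remove the dependence on $\psi$.

We therefore study all attacks at once: *can an attack be efficient, strong, and safe from overfitting?* We ask very little of a strong attack. When the loss is an increasing function of one linear form of the perturbation, as it is for a binary linear classifier, the attack should often move a distance $\rho$ in the increasing direction. If it does so whenever the slope is at least $1/\psi$, we say that it has strength $\kappa=\beta\rho\psi$. Roughly, it moves as far as a gradient step of size $\kappa/\beta$.

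The answer is negative once $\kappa$ exceeds an absolute constant, even for losses that are convex in the weights. The obstruction is computational, because exact maximization has unlimited strength and is stable on these losses. Our contributions are:

- A lower bound on the actual generalization gap for every query-efficient attack of sufficient strength, including free, fast and PGD training.
- A separation on a single problem between such an attack, which has constant excess risk, and exact vanilla AT, which has excess risk $O(n^{-1/2})$.
- Matching bounds of order $\log n/\kappa$ on the horizon at which overfitting becomes unavoidable, and a stable efficient attack for $\kappa\le 1/16$.

## 2 Related Work

**Stability of adversarial training:** Uniform stability was introduced by Bousquet and Elisseeff (2002) and applied to SGD by Hardt et al. (2016) and Bassily et al. (2020). Xing et al. (2021) and Xiao et al. (2022) traced the instability of AT to the nonsmoothness of the exact adversarial loss, and Xiao et al. (2024) addressed it with Moreau envelopes. In the convex case this source of instability disappears as the step size tends to zero at a fixed horizon. The one we identify persists in that limit.

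**Generalization and the choice of attack:** Farnia and Ozdaglar (2021) and Lei et al. (2021) studied the stability of simultaneous minimax updates, and Cheng et al. (2024) extended this approach to free and fast AT. Xiao et al. (2022) observed that their upper bound worsens for inexact attacks, though its order does not change. Closest to our question, Tian and Mao (2025) bounded the gap through the expansiveness of the attack. They showed that a broad family of PGD-like attacks has poor expansiveness and suggested that the difficulty may be intrinsic. We prove this for the gap itself, with no restriction on the form of the attack. Boudou et al. (2026) found a related loss of stability under non-affine gradient aggregation. Our stable attack computes the penalized maximizer of Sinha et al. (2018).

**Lower-bound techniques:** We borrow three ideas from earlier work.

- The use of nearly orthogonal code words to separate training and test loss is due to Feldman (2016).
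- Storing the sample in the iterate appears in Schliserman et al. (2024), Livni (2024) and Vansover-Hager et al. (2025).
- Hiding directions by a random embedding is standard in oracle complexity (Woodworth and Srebro, 2016), and Amir et al. (2021) applied it to generalization.

Those generalization lower bounds use exact subgradients, so for SGD they cannot exceed the stability bound of Bassily et al. Our new ingredient is a chain of amplifiers that any strong efficient attack is forced to drive. The underlying conflict between efficiency and monotonicity has an analogue in mechanism design (Chawla et al., 2012). Bubeck et al. (2019) showed that robust learning can be computationally hard. In our construction, training does minimize the robust empirical risk, and the failure is in generalization.

## 3 Preliminaries

Let $S=(z_1,\dots,z_n)$ be drawn i.i.d. from $\mathcal D$. The loss is $h(w,\delta;z)$, where $w$ lies in a closed convex set $W\ni0$ with nonempty interior and $\delta\in\Delta\subset\mathbb R^d$. The set $\Delta$ is either the $\mathcal L_2$ ball of radius $\varepsilon$ or the $\mathcal L_\infty$ ball of radius $\varepsilon/\sqrt d$. In both cases $\|\delta\|\le\varepsilon$, where $\|\cdot\|$ is the Euclidean norm. Define
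$$
R(w)=\mathbb E_z\max_{\delta\in\Delta}h(w,\delta;z),\qquad R_S(w)=\frac1n\sum_{j=1}^n\max_{\delta\in\Delta}h(w,\delta;z_j).
$$
For an algorithm with output $\hat w$, let $\mathcal E_{\rm gen}=\mathbb E[R(\hat w)-R_S(\hat w)]$. We write $\mathcal P$ for Euclidean projection. The symbols $C$ and $c$ denote sufficiently large and sufficiently small positive absolute constants.

### 3.1 Adversarial Training

We use one template for sequential and simultaneous methods. The step sizes $\eta_t$ are deterministic and constant within each round.

> **Algorithm 1: Adversarial training with a general attack**
>
> **Input:** sample $S$, batch size $b$, updates per round $m$, total updates $T$. Set $w_0=0$.
>
> For each of the $T/m$ rounds, draw a uniformly random set $B$ of $b$ indices and repeat $m$ times:
>
> 1. The attack plays $\delta_j\in\Delta$ for each $j\in B$.
> 2. Update $w_t=\mathcal P_W\big(w_{t-1}-\frac{\eta_t}{b}\sum_{j\in B}\nabla_wh(w_{t-1},\delta_j;z_j)\big)$.

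A **$Q$-query attack** is a randomized algorithm with unlimited computation and memory. It sees $S$, $\mathcal D$, and the batches and weights so far. It accesses $h$ through at most $Q\ge1$ queries in total. A query $(w,\delta,z)$, with $w$ the current or an earlier iterate, returns $h$, $\nabla_wh$ and $\nabla_\delta h$.

Call a unit vector $v$ *dense* if $\|v\|_1\ge\sqrt d/2$. For such $v$, both choices of $\Delta$ satisfy $\max_{\delta\in\Delta}\langle v,\delta\rangle\ge\varepsilon/2$.

**Definition 1 (Reach and strength).** A round is *$\psi$-linear with direction $v$* if, whatever perturbations are played in it, every loss used in its updates has the form
$$
h(w,\delta;z)=\varphi_{w,z}(\langle v,\delta\rangle),\qquad \varphi_{w,z}'\ge1/\psi .
$$
An attack has *reach $\rho\in(0,\varepsilon]$ at level $\psi$* if the following holds for every dataset and every admissible loss (Section 4). In each $\psi$-linear round with a dense direction $v$, conditionally on the past, the expected fraction of the $mb$ played perturbations with $\langle v,\delta\rangle\ge\rho$ is at least $1/4$. We call $\kappa=\beta\rho\psi$ its *strength*.

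Nothing is required in any other round. Reach at level $\psi$ implies the same reach at every smaller level.

**Remark 1 (Standard attacks).** PGD and fast AT use $m=1$, and free AT uses $m\ge2$. In the formulation of Cheng et al. (2024), their attack step is $\delta\leftarrow\mathcal P_\Delta(\delta+\alpha\pi_\Delta(\nabla_\delta h))$, where $\pi_\Delta$ returns the nearest extreme point of $\Delta$. With a uniform random start, *each has reach $\alpha'\varepsilon/4$ at every level*, where $\alpha'=\min\{\alpha,1\}$.

Indeed, the start satisfies $\langle v,\delta\rangle\ge0$ with probability $1/2$. On this event, in the $\mathcal L_2$ case, every later point has $\langle v,\delta\rangle\ge\varepsilon\alpha/\sqrt{1+\alpha^2}$. In the $\mathcal L_\infty$ case, the inequality $\min\{x+\alpha',1\}\ge(1-\alpha'/2)x+\alpha'/2$ on $[-1,1]$, applied coordinatewise, gives $\langle v,\delta\rangle\ge\alpha'\varepsilon/4$. At least half of the updates use such later points.

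## 4 Stability and Generalization in Adversarial Training

We call a loss **admissible** if it satisfies the following conditions for every $z$.

**Assumption 1.** $h$ is jointly $L$-Lipschitz on $W\times\Delta$.

**Assumption 2.** $\nabla h$ is jointly $\beta$-Lipschitz on $W\times\Delta$.

**Assumption 3.** $h$ is convex in $w$.

The first two are the assumptions of Cheng et al. (2024). The third strengthens our lower bounds, since it rules out instability caused by nonconvexity in the weights. We assume no concavity in $\delta$.

**Theorem 1 (Hardt et al., 2016, Theorem 2.2).** *If $\mathbb E\|\hat w(S)-\hat w(S')\|\le D$ whenever $S$ and $S'$ differ in one example, then $|\mathcal E_{\rm gen}|\le LD$.*

This is their theorem applied to the $L$-Lipschitz loss $\max_\delta h$. Our benchmark is the following known bound, whose proof we recall in Appendix A.1.

**Theorem 2 (Exact attacks are stable; Bassily et al., 2020; Xing et al., 2021).** *Suppose that $h$ is admissible and that the attack maximizes $h(w,\cdot\,;z)$ over a fixed closed subset of $\Delta$. Then every fixed convex combination of the iterates satisfies*
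$$
|\mathcal E_{\rm gen}|\le2L^2\Big(\sum_t\eta_t^2\Big)^{1/2}+\frac{4L^2}{n}\sum_t\eta_t .
$$

Maximizing over an $\varepsilon/4$-net of $\Delta$ therefore gives a stable attack with reach $\varepsilon/4$ at every level. It uses $2^{O(d)}$ queries per perturbation.

## 5 Generalization Bounds for Efficient Attacks

In the lower bounds we assume $n\ge C$ and $T^{-2}\le\beta\eta_t\le1$. Put
$$
T_0=m\Big\lceil\frac{2n}{b}\log n\Big\rceil,\qquad \Gamma_t=\beta\sum_{T_0<i\le t}\eta_i .
$$
With probability at least $1-1/n$, every example is drawn by update $T_0$. The quantity $\Gamma_t$ is the training horizon after that point.

**Definition 2.** Training *overfits after horizon $\Gamma^*$* if, with probability at least $1-4/n$, every $t\le T$ with $\Gamma_t\ge\Gamma^*$ satisfies
$$
R(w_t)-R_S(w_t)\ge c\beta\rho^2,\qquad R(w_t)-\min R\ge c\beta\rho^2, \tag{1}
$$
$$
R_S(w_t)-\min R_S\le\frac{CL^2}{\beta}\Big(e^{-c(\Gamma_t-\Gamma^*)}+\frac1T\Big), \tag{2}
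$$
and (1) also holds for every convex combination of iterates that places at least half its weight on these $t$.

Our first result covers every attack that works at all levels, including those in Remark 1. Both lower bounds are proved in Appendix A.2.

**Theorem 3 (Overfitting after a constant horizon).** *Let $L=\beta\varepsilon$ and $\Gamma^*=C$. Fix a $Q$-query attack with reach $\rho$ at level $\psi$. Suppose that $\Gamma_T\ge\Gamma^*$ and*
$$
\kappa\ge C(nT)^{10},\qquad \max_{t>T_0}\beta m\eta_t\le\frac{c}{\log(nT)},\qquad d\ge C\frac{\varepsilon^2}{\rho^2}\,n\log(nTQ).
$$
*Then there are an admissible loss and a distribution on which training overfits after horizon $\Gamma^*$, and $\mathcal E_{\rm gen}\ge c\beta\rho^2$ for $w_T$.*

When $\rho=\Theta(\varepsilon)$, avoiding this conclusion requires $e^{\Omega(d/n)}/(nT)$ queries. The contrast with exact maximization appears on a single problem.

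**Corollary 1 (Separation from vanilla AT).** *Let $L=\beta=\varepsilon=b=1$, and fix $m$ and $\rho$. For large $n$, take $T=mn^2$, $\eta_t=n^{-3/2}$, and output $\bar w=\frac1T\sum_{t<T}w_t$. For every $Q$-query attack with reach $\rho$ at all levels, and $d\ge Cn\rho^{-2}\log(nTQ)$, there is an admissible problem on which*
$$
\mathbb E R(\bar w)-\min R\ \begin{cases}\ge c\rho^2&\text{with this attack},\\ =O(n^{-1/2})&\text{with exact vanilla AT}.\end{cases}
$$

One might try to escape Theorem 3 by removing the gradient normalization, smoothing the sign function, or adding noise to the attack. The next theorem shows that constant strength already forces overfitting after a logarithmic horizon.

**Theorem 4 (Overfitting at finite strength).** *Fix a $Q$-query attack with reach $\rho$ at level $\psi$, where $C\le\kappa\le nT$. Let*
$$
L=\beta\varepsilon\kappa\log(nT),\qquad \Gamma^*=C\Big(1+\frac{\log(nT)}{\kappa}\Big).
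$$
*Suppose that $\Gamma_T\ge\Gamma^*$ and*
$$
\max_{t>T_0}\beta m\eta_t\le\frac{c}{\kappa\log(nT)},\qquad d\ge C\frac{\varepsilon^2}{\rho^2}(nT)^{24}\log(nTQ).
$$
*Then the conclusions of Theorem 3 hold with this $L$ and $\Gamma^*$.*

**Remark 2.** In both theorems, on the event of Definition 2, we also have $\|\nabla_\delta h\|\ge1/\psi$ at every point queried or played. The losses can be written as functions of a perturbed input $x_z+\delta$, by placing the inputs $x_z$ more than $2\varepsilon$ apart.

**Remark 3 (Mechanism).** Each possible training set is assigned a hidden high-loss direction in $\Delta$. A faint trace of the actual training set in the weights produces a slope toward its own direction. The attack cannot distinguish this loss from that of a linear classifier, so it must follow the slope. The resulting updates write a stronger trace, and the process repeats. An exact attack can switch to the directions of other training sets, whose losses these updates leave higher. An efficient attack cannot find them.

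The threshold on $\kappa$ and the horizon in Theorem 4 have the right order. The proof of the next theorem is in Appendix A.4. Part (a) adapts the fast AT analysis of Cheng et al. (2024), and part (b) uses the penalty of Sinha et al. (2018).

**Theorem 5 (Matching efficient attacks).** *Let $\rho\le\varepsilon/4$ and $\beta\eta_t\le1$. The following attacks have reach $\rho$ at level $\psi$, and their bounds hold for $w_T$ on every admissible problem.*

*(a) The one-query attack $\delta=\mathcal P_\Delta(8\rho\psi\nabla_\delta h(w,0;z))$ satisfies*
$$
|\mathcal E_{\rm gen}|\le\frac{2L^2}{\beta n}\exp\Big((1+8\kappa)\beta\sum_t\eta_t\Big).
$$

*(b) If $\kappa\le1/16$, the attack that starts at $0$ and repeats $\delta\leftarrow\mathcal P_\Delta(\nabla_\delta h(w,\delta;z)/(2\beta))$ for $\lceil\log_2(2+n\beta\varepsilon/L)\rceil$ steps satisfies*
$$
|\mathcal E_{\rm gen}|\le\frac{4L^2}{n}\sum_t\eta_t .
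$$

To compare the results, take $T=n^2$, $b=m=1$, a constant step $\eta$, and $\Gamma=\beta\eta T\le n$. Keep $\beta,\varepsilon,\rho$ fixed with $\rho\le\varepsilon/4$, and let $L=\beta\varepsilon\log^2(nT)$. In sufficiently large dimension we obtain:

| Strength | Queries per perturbation | Worst-case generalization gap |
|---|---|---|
| unlimited | $2^{O(d)}$ | $\tilde O(\Gamma/n)$ is achievable |
| $\kappa\le1/16$ | $O(\log n)$ | $\tilde O(\Gamma/n)$ is achievable |
| $C\le\kappa\le\log n$ | $1$ | $\tilde O(n^{-1/2})$ is achievable if $\Gamma\le c\log n/\kappa$ |
| $C\le\kappa\le\log n$ | $2^{o(d)}$ | $\Omega(1)$ is unavoidable if $\Gamma\ge C\log n/\kappa$ |

**Remark 4 (Vanishing step sizes).** Let $m=1$ and $\eta_t=c_0/t$, with $b$, $\kappa$ and $\beta c_0\le1$ fixed. If $\Lambda=\beta c_0\kappa$ is large, Theorem 4 gives overfitting at $T=n^{1+O(1/\Lambda)}$. The fast AT bound of Cheng et al. (2024) vanishes for $T\ll n^{1+1/\lambda_{\rm Fast}}$. Here $\lambda_{\rm Fast}=\beta c_0(1+\alpha\varepsilon\psi\beta)$, which is $\Theta(\Lambda)$ for $\alpha\le1$ and $\rho=\alpha\varepsilon/4$. An exponent of this order thus limits every efficient attack. The hypotheses differ slightly: our loss has polylogarithmic range, and its gradient lower bound holds with high probability rather than almost surely.

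## 6 Conclusion

On smooth convex losses, an attack can have any two of efficiency, strength and stability, but not all three. In particular, the generalization guarantees of exact maximization do not transfer to free AT, fast AT, PGD, or any other strong query-efficient attack.

These are worst-case statements. The hard loss depends on the sample size, the schedule and the attack, and it is not a standard neural network loss. Our results therefore do not contradict the smaller gaps observed for free AT in practice. They also concern an SGD outer loop and attacks that query the loss at the training iterates. It remains open whether the barrier extends to attacks that read a full description of the model, and which structural properties of networks avoid it.

## References

- I. Amir, Y. Carmon, T. Koren, R. Livni. Never go full batch (in stochastic convex optimization). NeurIPS, 2021.
- R. Bassily, V. Feldman, C. Guzmán, K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. NeurIPS, 2020.
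- T. Boudou, B. Le Bars, N. Gupta, A. Bellet. Dangerous liaisons of convex learning and non-affine aggregation. arXiv:2606.28123, 2026.
- O. Bousquet, A. Elisseeff. Stability and generalization. JMLR, 2002.
- S. Bubeck, Y. T. Lee, E. Price, I. Razenshteyn. Adversarial examples from computational constraints. ICML, 2019.
- S. Chawla, N. Immorlica, B. Lucier. On the limits of black-box reductions in mechanism design. STOC, 2012.
- X. Cheng, K. Fu, F. Farnia. Stability and generalization in free adversarial training. TMLR, 2024.
- F. Farnia, A. Ozdaglar. Train simultaneously, generalize better: Stability of gradient-based minimax learners. ICML, 2021.
- V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. NeurIPS, 2016.
- M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. ICML, 2016.
- Y. Lei, Z. Yang, T. Yang, Y. Ying. Stability and generalization of stochastic gradient methods for minimax problems. ICML, 2021.
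- R. Livni. The sample complexity of gradient descent in stochastic convex optimization. NeurIPS, 2024.
- A. Madry, A. Makelov, L. Schmidt, D. Tsipras, A. Vladu. Towards deep learning models resistant to adversarial attacks. ICLR, 2018.
- L. Rice, E. Wong, J. Z. Kolter. Overfitting in adversarially robust deep learning. ICML, 2020.
- M. Schliserman, U. Sherman, T. Koren. The dimension strikes back with gradients. arXiv preprint, 2024.
- A. Shafahi et al. Adversarial training for free! NeurIPS, 2019.
- A. Sinha, H. Namkoong, J. Duchi. Certifying some distributional robustness with principled adversarial training. ICLR, 2018.
- R. Tian, Y. Mao. Algorithmic stability based generalization bounds for adversarial training. ICLR, 2025.
- S. Vansover-Hager, T. Koren, R. Livni. Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. arXiv:2505.08306, 2025.
- E. Wong, L. Rice, J. Z. Kolter. Fast is better than free: Revisiting adversarial training. ICLR, 2020.
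- B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
- J. Xiao, Y. Fan, R. Sun, J. Wang, Z.-Q. Luo. Stability analysis and generalization bounds of adversarial training. NeurIPS, 2022.
- J. Xiao, J. Zhang, Z.-Q. Luo, A. Ozdaglar. Uniformly stable algorithms for adversarial training and beyond. ICML, 2024.
- Y. Xing, Q. Song, G. Cheng. On the algorithmic stability of adversarial training. NeurIPS, 2021.

## A Proof of Generalization Bounds

### A.1 Proof of Theorem 2

Couple the runs on neighboring datasets by using the same batches. Let $D_t=\|w_t-w_t'\|$, and let $I_t$ indicate that the differing index is used at update $t$, so that $\mathbb EI_t=b/n$.

The gradient at a maximizer is a subgradient of the convex maximized loss. Monotonicity of subgradients on the common examples gives
$$
D_t^2\le D_{t-1}^2+4L^2\eta_t^2+4L\eta_tD_{t-1}I_t/b .
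$$
Summing and solving the resulting quadratic inequality for $\max_tD_t$ yields
$$
\max_tD_t\le2L\Big(\sum_t\eta_t^2\Big)^{1/2}+\frac{4L}{b}\sum_t\eta_tI_t .
$$
Take expectations and apply Theorem 1. ∎

### A.2 Proof of Theorems 3 and 4

We construct the loss, analyze an idealized run, and then show that the actual run coincides with it.

**Normalization.** The absolute constants are chosen in the following order. First comes $\lambda\ge1$, fixed in Lemma 3. Then
$$
\theta_*=\frac1{32(\lambda+1)},\qquad y_*=\frac{\theta_*^2}{256},\qquad \gamma=\frac{y_*}{4}.
$$
Next comes $M\ge2/\theta_*$, also fixed in Lemma 3. The constants in the theorems are chosen last.

With $\sigma=\rho/4$, the loss will be
$$
h(w,\delta;z)=\frac{\beta\sigma^2}{M}H(w/\sigma,U^\top\delta/\sigma;z), \tag{3}
$$
where $U$ has orthonormal columns. Until stated otherwise, we write $w,\delta,\varepsilon,\eta_t$ for $w/\sigma,\delta/\sigma,\varepsilon/\sigma,\beta\eta_t/M$. In these units Algorithm 1 runs on $H(w,U^\top\delta;z)$, the reach is $4$, $\varepsilon\ge4$, and $1/(MT^2)\le\eta_t\le1/M$. The slope $1/\psi$ becomes $s/2$, where $s=8M/\kappa$.

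Choose
$$
(K,\theta)=\begin{cases}(1,\theta_*)&\text{for Theorem 3},\\ (1+\lceil10\log_2(nT)\rceil,\ s)&\text{for Theorem 4},\end{cases}
$$
and put $r_k=2^{k-K}$ for $1\le k\le K$. In both cases the hypotheses imply
$$
s\le\theta\le\theta_*,\qquad sr_1\le(nT)^{-10},\qquad \bar\eta:=\max_{t>T_0}m\eta_t\le\frac{\theta}{256\log(nK)} . \tag{4}
$$
Also $T\ge\Gamma_T\ge C$. The *duration* of a set of updates is the sum of their step sizes.

**Codes.** Let $\mathcal D$ be uniform on $[N]$, with $N=2n$.

**Lemma 1.** *For some $p=\Theta(n)$ with $p\ge n$, there are unit vectors $u_A\in\mathbb R^p$, indexed by $A\subseteq[N]$, with nonnegative entries and $\langle u_A,u_{A'}\rangle\le\gamma$ for $A\ne A'$.*

*Proof.* Draw independent uniform words of length $\lceil4N/\gamma^2\rceil$ over an alphabet of size $\lceil2/\gamma\rceil$. By Hoeffding's inequality, two words agree in more than a fraction $\gamma$ of their positions with probability at most $e^{-2N}$. There are fewer than $4^N$ pairs, so some choice has no such pair. Encode each letter by a standard basis vector and normalize. ∎

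Define the unit vectors
$$
v_k(A)=\Big(\sqrt{1-r_k^2},\ r_ku_A\Big)\in\mathbb R^{p+1}.
$$
For fixed $k$, they are at distance at least $r_k$ from one another. For $k\ge2$, the matrix
$$
D_k=\operatorname{diag}\Big(\sqrt{(1-r_k^2)/(1-r_{k-1}^2)},\ 2I\Big)
$$
has norm $2$ and maps $v_{k-1}(A)$ to $v_k(A)$ for every $A$. Let
$$
f_k(\xi)=\max_{u\in\operatorname{conv}\{v_k(A):A\subseteq[N]\}}\Big\{\langle u,\xi\rangle+\tfrac12(1-\|u\|^2)\Big\}.
$$
Its gradient is the projection onto this convex hull. Thus $f_k$ and $\nabla f_k$ are $1$-Lipschitz, and $0\le f_k(0)\le1/2$.

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put
$$
G(\mu)=\chi(\mu-3),\qquad F(\mu)=\int_{-\infty}^\mu G,\qquad J(\mu)=\mu-F(\mu)+F(-\mu).
$$
Then $J(0)=0$, $|J|\le4$, and $J$ is constant on each of $(-\infty,-4]$ and $[4,\infty)$. Define
$$
\Psi_k(Z,\xi)=F(f_k(\xi))-F(f_k(-\xi))+J\big(f_k(\xi+Z)-f_k(Z)\big).
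$$
The next lemma shows that $\Psi_k$ reads the direction stored in $Z$ while having zero gradient in $Z$.

**Lemma 2 (Decoding).** *Let $v=v_k(A)$ and $\xi=\mu v+e$, where $e\perp v$ and $\|e\|\le r_k/4$.*

*(a) If $\mu\ge2$, then $f_k(\xi)=\mu$ and $\nabla f_k(\xi)=v$.*

*(b) If $\mu\le2$, then $f_k(\xi)<3$.*

*(c) If $Z=av$ with $a\ge8$, then $\Psi_k(Z,\xi)=\mu$, $\nabla_\xi\Psi_k=v$ and $\nabla_Z\Psi_k=0$.*

*Proof.* For (a), every other code vector $v'$ satisfies
$$
\langle\xi-v,v'-v\rangle\le-\tfrac{\mu-1}{2}\|v'-v\|^2+\|e\|\,\|v'-v\|\le0 .
$$
Hence $v$ is the projection of $\xi$.

For (b), every $u$ in the hull has $0\le\langle u,v\rangle\le1$. So $f_k(\xi)\le2+\frac14+\frac12$.

For (c), parts (a) and (b) show that the first two terms of $\Psi_k$ agree in value and gradient with $F(\mu)-F(-\mu)$, where $\mu=\langle v,\xi\rangle$. If $\mu+a\ge2$, the third term has value $J(\mu)$, $\xi$-gradient $J'(\mu)v$, and $Z$-gradient $J'(\mu)(v-v)=0$. Otherwise both $\mu$ and $f_k(\xi+Z)-f_k(Z)$ are below $-5$. Since $J$ is constant there, the same formulas hold. Adding the terms proves (c). ∎

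**The hard loss.** The weights are $w=(\tau,x,X,Y)$. They consist of a clock $\tau\in\mathbb R$, a record of the sample $x\in\mathbb R^N$, registers $X=(X_1,\dots,X_K)$ with $X_k\in\mathbb R^{p+1}$, and an output $Y\in\mathbb R^{p+1}$. The second argument of $H$ is $\xi=(\xi_0,\xi_1,\dots,\xi_K)\in\mathbb R^q$. Here $\xi_0$ is scalar, $\xi_k\in\mathbb R^{p+1}$ for $k\ge1$, and $q=1+K(p+1)$.

With $\iota=1/(nT^4)$, define
$$
Z_1=8\sum_{A\subseteq[N]}v_1(A)\prod_{j\in A}\chi(x_j/\iota)\prod_{j\notin A}\big(1-\chi(x_j/\iota)\big),\qquad Z_k=\frac{1024}{\theta}D_kX_{k-1}\quad(k\ge2).
$$
Set $\Phi_0=s\xi_0$ and, for $k\ge1$,
$$
\Phi_k=s\theta\,\Psi_k(Z_k,\xi_k/\theta)+G(f_k(\xi_k))\big(1+f_k(\xi_k)-f_k(\xi_k+X_k)\big). \tag{5}
$$

The clock activates these terms one at a time. Put $\ell=K\varepsilon$ and $V=\ell/\theta$, so that $V\ge128(\lambda+1)$. Let $\theta_k=\theta$ for $k<K$ and $\theta_K=\theta_*$. Define
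$$
\tau_0=V\sum_{t\le T_0}\eta_t,\qquad \tau_k=\tau_{k-1}+2\ell+V\theta_k,\qquad \tau_*=\tau_K+V-2\lambda,
$$
$$
g_k(\tau)=\chi\Big(\frac{\tau-\tau_{k-1}}{\ell}\Big)\chi\Big(\frac{\tau_k-\tau}{\ell}\Big)\quad(k\ge1),\qquad g_0=1-\sum_{k\ge1}g_k .
$$
The interval $[\tau_{k-1},\tau_k]$ consists of two *ramps* of length $\ell$ and a *plateau* of length $V\theta_k$ on which $g_k=1$.

Let $\omega$ be the continuously differentiable function on $[0,\tau_*]$ determined by these conditions:

- $\omega'=-V$ on $[0,\tau_0]$.
- $\omega''=\lambda\varepsilon/\ell^2$ on the ramps, and $\omega''=0$ on the plateaus.
- $\omega(\tau)=(\tau_*-\tau)^2/2$ on $[\tau_K,\tau_*]$.

They are consistent because the $2K$ ramps increase $\omega'$ by exactly $2\lambda$.

Finally, let $\mathcal C_z=\operatorname{conv}(\{0\}\cup\{v_K(A):z\in A\})$, let $e_z$ be the $z$-th basis vector of $\mathbb R^N$, and define
$$
\begin{aligned}
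H(w,\xi;z)={}&\omega(\tau)+\frac{\|x-e_z\|^2}{2T}+\frac\lambda2\|X\|^2+\frac12\|(X_K-Y)_+\|^2\\
&+\frac12\operatorname{dist}(Y,\mathcal C_z)^2+\sum_{k=0}^Kg_k(\tau)\Phi_k .
\end{aligned} \tag{6}
$$
The positive part is taken coordinatewise. The domain is
$$
W=\{0\le\tau\le\tau_*,\ \|x\|\le1,\ \|X\|\le1,\ \|Y\|\le1\}.
$$

**Lemma 3 (Admissibility).** *For suitable absolute constants $\lambda$ and $M$, the function $H$ is convex in $w$, $2V$-Lipschitz and $M$-smooth on $W\times\{\|\xi\|\le\varepsilon\}$. Moreover, $-\partial_\tau H\in[V/2,2V]$ whenever $\tau\le\tau_K$.*

*Proof.* All the functions involved have Lipschitz gradients, so we may bound second derivatives almost everywhere along line segments. The implicit constants below are independent of $\lambda$, $\theta_*$ and $\gamma$.

The first and second derivatives of $\Psi_k$ are $O(1)$ everywhere, and $|\Psi_k(Z,\xi)|\le\|\xi\|+4$. The second term of (5) lies in $[0,2]$, because $\|X_k\|\le1$, and its first and second derivatives are $O(1)$. Since $s\le\theta\le1/4$, it follows that $|\Phi_k|\le\varepsilon$ and that the first and second derivatives of $\Phi_k$ in $(X,\xi)$ are $O(1)$.

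Only $\Phi_1$ depends on $x$. The first coordinate of $Z_1$ is constant. The remaining block is $8r_1$ times a multilinear interpolation of unit vectors, evaluated at $(\chi(x_j/\iota))_j$. The first and second derivatives of $Z_1$ therefore have norms $O(r_1\sqrt N/\iota)$ and $O(r_1N/\iota^2)$. Every first or second derivative of $\Phi_1$ involving $x$ is then $O(\zeta)$, where by (4)
$$
\zeta:=sr_1N/\iota^2\le2n^{-7}T^{-2}.
$$

Write $P=\sum_kg_k\Phi_k$. At most two gates are active at any $\tau$. Their derivatives vanish off the ramps, and on the ramps $g_k'=O(1/\ell)$ and $g_k''=O(1/\ell^2)$. As $\ell\ge\varepsilon\ge4$, the first and second derivatives of $P$ are bounded by an absolute constant $\lambda$.

Now differentiate $P$ twice in a weight direction $(\dot\tau,\dot x,\dot X,\dot Y)$ and apply $2|ab|\le a^2+b^2$ to the mixed terms. After enlarging $\lambda$,
$$
\ddot P\ge-\lambda\Big(\mathbf 1_{\rm ramp}\frac{\varepsilon}{\ell^2}\dot\tau^2+\zeta\|\dot x\|^2+\|\dot X\|^2\Big).
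$$
For $n\ge C$ we have $\lambda\zeta\le1/T$, so the first three terms of (6) cancel this negative curvature. The next two terms are convex. Hence $H$ is convex in $w$.

All terms have $O(\lambda)$-Lipschitz gradients, which fixes $M$. The gradient norm is at most $V+2\lambda+6\le2V$. For $\tau\le\tau_K$, we have $-\partial_\tau H\in[V-3\lambda,V+\lambda]$. ∎

In the original units, (3) is therefore $\beta$-smooth and $2\beta K\varepsilon/(M\theta)$-Lipschitz. This Lipschitz constant is at most $\beta\varepsilon$ in Theorem 3 and at most $\beta\varepsilon\kappa\log(nT)$ in Theorem 4. So the loss is admissible for every $U$.

**The loss seen by the attack.** From now on, $A$ is the set of values occurring in $S$, and $v_k=v_k(A)$. Let $E\subset\mathbb R^q$ be spanned by the $\xi_0$-axis and the vectors $v_k$, each placed in its own block. Call $w$ *regular* if:

- **(R1)** $X_k=a_kv_k$ and $Y=yv_K$, with $a_k\ge0$, $\sum_ka_k\le1$ and $0\le y\le1$.
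- **(R2)** If $\tau>\tau_0$, then $x_j\ge\iota$ for $j\in A$ and $x_j=0$ for $j\notin A$.
- **(R3)** If $\tau\in(\tau_{k-1},\tau_k)$ with $k\ge2$, then $a_{k-1}\ge\theta/128$.

**Lemma 4 (Local form).** *Let $w$ be regular and $\|\xi-\mathcal P_E\xi\|\le\theta r_1/4$. If $\tau\in(\tau_{k-1},\tau_k)$ and $\mu=\langle v_k,\xi_k\rangle$, then*
$$
\Phi_k=s\mu+(1-a_k)G(\mu),\qquad \nabla_{\xi_k}\Phi_k=\big(s+(1-a_k)G'(\mu)\big)v_k,\qquad \nabla_{X_k}\Phi_k=-G(\mu)v_k,
$$
*and all other partial derivatives of $\Phi_k$ vanish. For every value of $\tau$, both $H$ and $\nabla H$ agree at $(w,\xi)$ and $(w,\mathcal P_E\xi)$. Furthermore, $\nabla_\xi H\in E$ and $\|\nabla_\xi H\|\ge s/\sqrt2$.*

*Proof.* Regularity gives $Z_k=av_k$ with $a\ge8$, so Lemma 2(c) applies to the first term of (5). If $\mu\le2$, the second term vanishes in a neighborhood, by Lemma 2(b). If $\mu\ge2$, Lemma 2(a) applies to both $\xi_k$ and $\xi_k+X_k$. This gives the displayed formulas, which depend on $\xi$ only through $\mathcal P_E\xi$.

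All other gates of positive index vanish together with their derivatives. The norm bound follows from $g_0+g_k=1$. Outside the intervals $(\tau_{k-1},\tau_k)$, only $\Phi_0$ contributes, and the claims are immediate. ∎

Draw $U$ uniformly from the $d\times q$ matrices with orthonormal columns, independently of everything else. The **ideal run** is Algorithm 1, with the same attack, on the loss
$$
H^\circ(w,\delta;z)=H(w,\mathcal P_EU^\top\delta;z).
$$
For fixed $S$ and $U$ this loss is admissible, so the reach guarantee and the query bound apply to it.

**Lemma 5 (Growth Lemma).** *With probability at least $1-3/n$, every iterate of the ideal run is regular. Moreover, $\tau\ge\tau_K$ and $y\ge y_*$ at all times when the duration since $T_0$ is at least $7K\theta+1$.*

*Proof.* **Initial events.** The first $T_0$ updates use every example, except with probability $n(1-b/n)^{T_0/m}\le1/n$.

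Each $Uv_k$ is distributed as $g/\|g\|$ for a standard Gaussian $g\in\mathbb R^d$. By Chebyshev's inequality, $\|g\|_1\ge0.7d$ and $\|g\|^2\le1.9d$, except with probability $O(1/d)$. Since $d\ge CKn$, all the $Uv_k$ are dense except with probability $1/n$. We work on these two events.

**The record and the clock.** While the iterates are regular, Lemma 4 shows that
$$
x\leftarrow(1-\eta_t/T)x+\frac{\eta_t}{Tb}\sum_{j\in B}e_{z_j}.
$$
Coordinates outside $A$ stay zero. Once a value has been drawn, its coordinate remains at least $(1-1/M)/(MnT^3)\ge\iota$. The clock equals $\tau_0$ exactly at update $T_0$, so (R2) is maintained.

Let *stage $k$* consist of the updates computed at $\tau\in[\tau_{k-1},\tau_k)$. This interval has length at most $3V\theta_k$. By Lemma 3, the stage has duration at most $6\theta_k+\bar\eta\le7\theta_k$.

**The registers.** Let $\bar G_{k,t}$ be the batch average of $G(\langle Uv_k,\delta_j\rangle)$ at update $t$. For $z\in A$ we have $yv_K\in\mathcal C_z$, so the distance term has zero gradient. Since $v_K$ has nonnegative entries, the updates at a regular iterate are
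$$
\begin{aligned}
a_k&\leftarrow(1-\lambda\eta_t)a_k+\eta_tg_k(\tau)\bar G_{k,t}-\mathbf 1_{\{k=K\}}\eta_t(a_K-y)_+,\\
y&\leftarrow y+\eta_t(a_K-y)_+ .
\end{aligned} \tag{7}
$$
These preserve (R1). The clock is nondecreasing and never passes $\tau_*$, so the projection onto $W$ is inactive.

**Induction over stages.** Start from the first round that begins on plateau $k$. Take consecutive rounds until their total duration $\Sigma$ first reaches $\theta_k/8$. They all lie on the plateau, because the clock gets at most $2V(\theta_k/8+2\bar\eta)<V\theta_k$ past its left endpoint. Let $\mathcal G_k$ be the event that
$$
\sum_t\eta_t\bar G_{k,t}\ge\theta_k/64,
$$
where the sum is over these rounds.

By (7), a contribution to $a_k$ retains at least a fraction $1-16(\lambda+1)\theta_*=1/2$ of its value over any duration up to $16\theta_*$. So for $k<K$, the event $\mathcal G_k$ implies $a_k\ge\theta/128$ throughout stage $k+1$, *whatever the attack subsequently plays*. Consequently, on $\mathcal G_1\cap\dots\cap\mathcal G_{k-1}$, all iterates through stage $k$ are regular under every continuation.

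On this event, each of the selected rounds on plateau $k$ presents losses of the form
$$
\text{constant}+s\mu+(1-a_k)G(\mu),\qquad \mu=\langle Uv_k,\delta\rangle .
$$
The slope is at least $s$, so the round is $\psi$-linear with a dense direction. Since $G(\mu)=1$ for $\mu\ge4$, the average of $\bar G_{k,t}$ over the round has conditional mean at least $1/4$. This average lies in $[0,1]$, and each round has duration at most $\bar\eta$. The durations are deterministic given the first selected round. The Hoeffding–Azuma inequality and (4) bound the conditional probability that $\mathcal G_k$ fails by
$$
\exp\Big(-\frac{2(\Sigma/8)^2}{\bar\eta\Sigma}\Big)\le\exp\Big(-\frac{\theta}{256\bar\eta}\Big)\le\frac1{nK}.
$$
Thus all the $\mathcal G_k$ hold except with probability $1/n$. After stage $K$, condition (R3) is vacuous, so all later iterates are regular too.

**The output.** On $\mathcal G_K$, we have $a_K\ge\theta_*/128$ for a further duration $2\theta_*$ after stage $K$. At each update in that period, either $y\ge\theta_*/256$ already, or $y$ increases by at least $\eta_t\theta_*/256$. Hence $y$ reaches $y_*$ within this period, and it never decreases. The total duration since $T_0$ is at most $7(K-1)\theta+9\theta_*<7K\theta+1$. ∎

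The constants in the theorems are chosen so that $\Gamma^*\ge M(7K\theta+1)$. The hypothesis $\Gamma_T\ge\Gamma^*$ then guarantees that all the rounds used above take place.

**Lemma 6 (Hiding).** *Couple the actual and ideal runs by using the same sample, batches and random bits. With probability at least $1-4/n$, they coincide and the conclusions of Lemma 5 hold.*

*Proof.* Condition on $S$, the batches, the random bits, and the restriction $U|_E$. This determines the ideal run, which queries or plays at most $Q+nT$ perturbations.

For each vector $e$ in a fixed orthonormal basis of $E^\perp$, the vector $Ue$ is conditionally uniform on the unit sphere of $(UE)^\perp$. This space has dimension at least $d/2$. For each of the determined perturbations, the spherical cap bound gives
$$
\Pr\Big(|\langle Ue,\delta\rangle|>\frac{\theta r_1}{4\sqrt q}\Big)\le2\exp\Big(-\frac{d\theta^2r_1^2}{64q\varepsilon^2}\Big).
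$$
We have $q=O(Kn)$. Also $\theta r_1=\theta_*$ in Theorem 3, and $\theta r_1\ge(nT)^{-11}$ in Theorem 4. In both cases the dimension hypothesis implies
$$
d\ge\frac{64q\varepsilon^2}{\theta^2r_1^2}\log\big(2qn(Q+nT)\big).
$$
By a union bound, except with probability $1/n$, every perturbation of the ideal run satisfies $\|\mathcal P_{E^\perp}U^\top\delta\|\le\theta r_1/4$.

Intersect this event with that of Lemma 5. Every query is then made at a regular iterate. By Lemma 4, the actual and ideal losses have identical values and gradients at every query and every played point of the ideal run. Induction over the queries and updates shows that the runs coincide. ∎

**Completion of the proof.** By averaging, fix a matrix $U$ for which the event of Lemma 6 has probability at least $1-4/n$. On this event, Lemma 4 gives the gradient lower bound stated in Remark 2.

*Generalization gap.* An iterate with $\Gamma_t\ge\Gamma^*$, or a convex combination as in Definition 2, has $Y=yv_K$ with $y\in[y_*/2,1]$. For $z\in A$, its distance to $\mathcal C_z$ is zero. For $z\notin A$, every point of $\mathcal C_z$ has inner product at most $\gamma$ with $v_K$. So the distance is at least $y-\gamma\ge y_*/4$. A fresh example lies outside $A$ with probability at least $1/2$, and therefore
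$$
\mathbb E_z\tfrac12\operatorname{dist}(Y,\mathcal C_z)^2\ge y_*^2/64 . \tag{8}
$$
The only other term of (6) depending on $z$ lies in $[0,2/T]$, and neither term depends on $\delta$. Thus
$$
R(w)-R_S(w)\ge y_*^2/64-2/T\ge y_*^2/128 .
$$
These two terms also show that $|R-R_S|\le1$ everywhere on $W$. The bound on $\mathcal E_{\rm gen}$ follows for $n\ge C$.

*Excess test risk.* Let $R_0=\max_{\delta\in\Delta}s(U^\top\delta)_0\in[0,\varepsilon]$. For every $w\in W$,
$$
\max_\delta H(w,U^\top\delta;z)\ge R_0+\tfrac12\operatorname{dist}(Y,\mathcal C_z)^2 . \tag{9}
$$
For $\tau\ge\tau_K$, this holds because $g_0=1$. For $\tau<\tau_K$, take $\delta=0$. Then every $\Phi_k$ vanishes, and $\omega(\tau)\ge(V-2\lambda)^2/2\ge\varepsilon$.

At $w^*=(\tau_*,0,0,0)$, the robust loss is $R_0+1/(2T)$ for every $z$. Together with (8) and (9), this proves the second inequality in (1).

*Excess training risk.* By (9), $\min R_S\ge R_0$. After stage $K$,
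$$
R_S(w_t)-R_0\le\tfrac12(\tau_*-\tau)^2+\tfrac{\lambda+1}{2}\|X\|^2+2/T .
$$
At the end of that stage, $\tau_*-\tau\le V$ and $\|X\|\le1$. Each later update multiplies both quantities by at most $1-\eta_t$. Hence
$$
R_S(w_t)-\min R_S\le V^2e^{-2(\Gamma_t-\Gamma^*)/M}+2/T .
$$

Returning to the original units multiplies all risks by $\beta\rho^2/(16M)$. Since $2\beta\sigma V/M\le L$, we obtain (1) and (2). ∎

### A.3 Proof of Corollary 1

The hypotheses of Theorem 3 hold for large $n$, and at least half of the averaged iterates have $\Gamma_t\ge\Gamma^*$. This gives the lower bound.

Now run exact vanilla AT, with one update per round, on the same loss. In the original units, the point $w^*$ above satisfies
$$
\|w^*\|=\sigma\tau_*=O(1+\eta T_0)=O(1),\qquad R(w^*)-\min R=O(1/T).
$$
The updates use unbiased subgradients of $R_S$, so
$$
\mathbb E\|w_t-w^*\|^2\le\mathbb E\|w_{t-1}-w^*\|^2-2\eta\,\mathbb E[R_S(w_{t-1})-R_S(w^*)]+\eta^2 .
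$$
Summing over $t$ and using convexity gives $\mathbb ER_S(\bar w)\le R(w^*)+\|w^*\|^2/(2\eta T)+\eta/2$. Theorem 2 adds at most $2\eta\sqrt T+4\eta T/n$. Every error term is $O(n^{-1/2})$. ∎

### A.4 Proof of Theorem 5

**Reach.** Let $v$ be dense and $a\ge8\rho$. Scaling a maximizer of $\langle v,\cdot\rangle$ over $\Delta$ by $4\rho/\varepsilon$ gives $u\in\Delta$ with $\langle v,u\rangle\ge2\rho$ and $\|u\|\le4\rho$. The point $\delta=\mathcal P_\Delta(av)$ maximizes $a\langle v,\delta\rangle-\|\delta\|^2/2$ over $\Delta$. Comparing it with $u$ gives
$$
\langle v,\delta\rangle\ge2\rho-8\rho^2/a\ge\rho .
$$
In a $\psi$-linear round, both attacks return a point of this form. For (b), we use $1/(2\beta\psi)\ge8\rho$.

**Part (a).** The attack is $8\kappa$-Lipschitz in $w$. The resulting weight gradient is therefore $\beta'$-Lipschitz, with $\beta'=(1+8\kappa)\beta$. With the coupling of Appendix A.1,
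$$
\mathbb ED_t\le(1+\eta_t\beta')\,\mathbb ED_{t-1}+2L\eta_t/n .
$$
Thus $\mathbb ED_T\le\frac{2L}{\beta'n}\exp(\beta'\sum_t\eta_t)$, and Theorem 1 applies.

**Part (b).** The attack iterates a $1/2$-contraction. Its fixed point $\delta^*(w)$ maximizes the strongly concave function $h(w,\delta;z)-\beta\|\delta\|^2$. The fixed-point equation also gives $\|\delta^*(w)-\delta^*(w')\|\le\|w-w'\|$.

The maximum value is a convex function of $w$, and its gradient $\nabla_wh(w,\delta^*(w);z)$ is $2\beta$-Lipschitz. A gradient step of size at most $1/\beta$ on this function is nonexpansive. After $j$ attack steps, the computed weight gradient differs from this gradient by at most $\beta\varepsilon2^{-j}$, which is at most $L/n$ for the stated $j$. Therefore
$$
D_t\le D_{t-1}+2L\eta_t/n+2L\eta_tI_t/b .
$$
Taking expectations, summing over $t$, and applying Theorem 1 completes the proof. ∎
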